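# THE VALUE OF MAX-CONSENSUS IN DECENTRALIZED CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex optimization with private inequality constraints over a network with two modes of communication. In each round, neighbors exchange a vector and the whole network computes the maximum of one short scalar per agent. Xu, Aybat and Gürbüzbalaban use this max-consensus channel to coordinate step sizes. We show that it changes the complexity of the problem, and we determine by how much. For affine constraints in high dimension, on networks of diameter $D$, the optimal number of rounds for accuracy $\epsilon$ is $\tilde\Theta(D^{5/6}\epsilon^{-2/3})$ with the channel and $\tilde\Theta(D\epsilon^{-2/3})$ without it, for $\epsilon$ up to about $D^{-1/4}$. The proposed method also handles $L$-smooth objectives and nonlinear constraints, with $\tilde{\mathcal O}(D\sqrt{L/\epsilon})$ additional rounds. The lower bounds hold for all randomized algorithms, with arbitrary messages and unlimited local computation.

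## 1. Introduction

Wireless agents often have two ways to communicate. A short-range link carries whole vectors, which need many hops to cross the network. A long-range link reaches every agent at once but carries only a few bits. We ask how best to combine the two in order to solve

$$
f^*\triangleq\min_{x\in\mathbb R^n}\ f(x)\triangleq\sum_{i\in\mathcal N}f_i(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j\in\mathcal J_i,\ i\in\mathcal N. \tag{1.1}
$$

Here $\mathcal N=\{1,\dots,N\}$, the sets $\mathcal J_i$ partition $\{1,\dots,m\}$, and only agent $i$ knows the smooth convex functions $f_i$ and $\{g_j\}_{j\in\mathcal J_i}$.

Xu, Aybat and Gürbüzbalaban [1] consider private conic constraints on such a network. Their method D-APDB performs one vector exchange and one max-consensus per iteration, and converges at the rate $\mathcal O(1/K)$ without knowing Lipschitz constants. As in the unconstrained method of [2], the global operation only reconciles local step sizes. Later work on composite problems replaces it by a local operation [3, 4]. This suggests that the channel is a convenience that an algorithm with known constants would not need. We ask whether that is so: *can max-consensus make (1.1) provably faster to solve, and what is the largest possible gain?*

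Existing lower bounds do not settle the question. Those in [5, 6] restrict iterates to linear spans with arbitrary coefficients, so scalar communication plays no role in them. Recent results on affine constraints [7] and on link bandwidth [8] concern communication along the edges of the graph. Hybrid local and global networks have been studied for graph problems such as shortest paths [9].

In centralized computation, many scalar constraints can be handled faster than $1/\epsilon$. Ball acceleration minimizes a maximum of Lipschitz functions in $\tilde{\mathcal O}(\epsilon^{-2/3})$ outer iterations [10]. Karmarkar, O'Carroll and Sidford solve the affine case with $\tilde{\mathcal O}(\epsilon^{-2/3})$ matrix-vector products [11, 12], matching the deterministic lower bound of [13]. Computing each product over a spanning tree gives $\tilde{\mathcal O}(D\epsilon^{-2/3})$ rounds, provided the products fit in the messages. This is the best dimension-free bound we know how to derive from earlier work.

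We propose a distributed signaling multiplier method, D-SMM, which reduces the factor $D$ to $D^{5/6}$ and allows nonlinear constraints. We also prove that both exponents, $5/6$ and $2/3$, are optimal, and that the factor $D$ is necessary without the channel. To our knowledge, this is the first tight characterization of what a global scalar channel contributes to optimization with private constraints.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbf e_l$ for the $l$-th unit vector. The symbol $C$ denotes a positive absolute constant that may change between occurrences. The notation $\tilde{\mathcal O}$ hides powers of $\Lambda_0\triangleq\log(2mnND(1+L)/\epsilon)$. Entropy, mutual information $I$ and relative entropy $\mathrm{KL}$ use natural logarithms.

## 2. Assumptions and the Main Results

### 2.1. Assumptions

We use the network model of [1] with finite precision. Some such restriction is needed, because one real number could encode an entire instance.

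**Assumption 1.** The communication graph is connected, undirected and has diameter at most $D$, where $D\ge2$. A *word* has $\omega$ bits. In each round, every agent may send $n$ words to each neighbor and bid one word, after which all agents learn the largest bid. Agents know their own indices and $n,m,N,D,L$, and they share random bits. Local computation is free.

**Assumption 2.** All $f_i$ and $g_j$ are convex and differentiable. On $\mathcal X\triangleq\{x:\|x\|\le30\}$, we have $\sum_i\|\nabla f_i\|\le1$ and $\|\nabla g_j\|\le1$, and $\nabla f$ and all $\nabla g_j$ are $L$-Lipschitz. Problem (1.1) has an optimal solution $x^*$ with $\|x^*\|\le1$.

**Definition 2.1.** For $\epsilon\in(0,1/2)$, a point $x$ is an *$\epsilon$-solution* if $f(x)\le f^*+\epsilon$ and $\max_jg_j(x)\le\epsilon$. An algorithm *solves* an instance if, with probability at least $2/3$, all agents output the same $\epsilon$-solution.

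If an optimal multiplier $\theta^*$ exists, an $\epsilon$-solution also satisfies
$$f^*-f(x)\le\sum_j\theta_j^*\,(g_j(x))_+\le\|\theta^*\|_1\epsilon .$$
With one constraint per agent, the middle expression is the infeasibility measure of [1].

### 2.2. Main Results

**Theorem 2.2.** *There is an absolute constant $C$ with the following property. Suppose that Assumptions 1 and 2 hold, $\omega\ge C\Lambda_0$, and $n\ge(D(1+L)\Lambda_0/\epsilon)^C$. Then D-SMM, combined with bisection on the objective value, solves (1.1) in*
$$
\tilde{\mathcal O}\Big(D+D\sqrt{L/\epsilon}+D^{5/6}\epsilon^{-2/3}\Big)
$$
*rounds, using only function values and gradients. Without max-consensus, the same holds with $D$ in place of $D^{5/6}$.*

The condition on $n$ only ensures that messages fit on the links. For smaller $n$, the theorem holds if each link carries the stated polynomial number of words.

**Theorem 2.3.** *There are absolute constants $c_0,C>0$ with the following property. Let $\Upsilon=D(\omega+\log(D/\epsilon))$ if max-consensus is available, and $\Upsilon=\log(1/\epsilon)$ otherwise. Suppose that $\epsilon\le c_0\Upsilon^{-1/4}$ and $n\ge C\epsilon^{-3}\log(n\omega D/\epsilon)$. Then there are $m,N\le(n\omega D/\epsilon)^C$ and an $N$-node tree of diameter at most $D$ on which any algorithm that solves all instances satisfying Assumption 2, with $f=0$ and $m$ affine constraints, needs at least*
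$$
c_0\,D\,\Upsilon^{-1/6}\epsilon^{-2/3}
$$
*rounds.*

Theorem 2.2 is proved in Section 6 and Theorem 2.3 in Section 7. Together they answer our question.

**Corollary 2.4.** *Let $L=0$. Let $n$, and then $m$ and $N$, be sufficiently large fixed polynomials in $D/\epsilon$, and let $\omega$ be a sufficiently large multiple of $\log(D/\epsilon)$. For $\epsilon\le(CD\omega)^{-1/4}$, the worst-case round complexity is $\tilde\Theta(D^{5/6}\epsilon^{-2/3})$ with max-consensus and $\tilde\Theta(D\epsilon^{-2/3})$ without it.*

**Remark 2.5.** After $K$ rounds, the corresponding errors are of order $D^{5/4}K^{-3/2}$ and $D^{3/2}K^{-3/2}$. This does not conflict with the optimality of $\mathcal O(1/K)$ for first-order methods on general conic problems [14], where infeasibility is the Euclidean norm of the whole residual. Our results concern scalar inequalities. They do not cover the general cones or the private nonsmooth terms of [1].

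## 3. Motivation and Design of the Proposed Algorithm

### 3.1. Preliminaries

We may assume $f_i(0)=0$, so that $f^*\in[-1,1]$. For a level $\varphi\in[-1,1]$, treat $g_0\triangleq f-\varphi$ as an additional constraint owned by agent 1. Until the proof of Theorem 2.2, assume $\varphi\ge f^*$. Then $g_j(x^*)\le0$ for $j=0,\dots,m$.

We may also assume $|g_j(0)|\le1$. The upper bound follows from feasibility of $x^*$. If $g_j(0)<-1$, replace $g_j$ by the larger function $g_j-g_j(0)-1$, which is still nonpositive at $x^*$.

The exponential multiplier method [15] moves a point $z$ under a force $-\sum_j\theta_j\nabla g_j$, where $\theta_j$ is exponential in the accumulated violation $u_j$. We replace its exponential potential by $w_j\Psi(u_j-v_j)$, where
$$
\Psi(s)\triangleq13+10s+4s^2,\qquad w_j\triangleq2^{v_j},\qquad v_j\in\mathbb Z .
$$
The integer $v_j$ is *reset* by one unit whenever $u_j$ has drifted a unit away from it. Between resets, the dynamics are linear. Moreover,
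$$\Psi(1)>2\Psi(0),\qquad \Psi(-1)>\Psi(0)/2,$$
so a reset in either direction releases energy proportional to $w_j$. The total weight of all resets is therefore bounded.

The following heuristic explains the exponent. Suppose that the agents synchronize $T$ times, and simulate a time interval of length $\eta$ after each synchronization. The error is then about $1/(\eta T)$. In a typical interval, constraints of total weight $1/T$ are reset. Their forces, unknown to the other agents, displace $u$ by about $\eta^2/T$. With $D$ unbiased scalar signals, this displacement can be tracked to relative accuracy $D^{-1/2}$. Only the *timing of resets* depends on this estimate, so constant absolute accuracy suffices. This permits $\eta^2\approx T\sqrt D$, giving error $T^{-3/2}D^{-1/4}$ in $TD$ rounds.

We borrow weight doubling and constraint sampling from [16], noisy tracking of accumulated violations from [17], and unbiased quantization from [18]. The averaged anchor is as in [19], and the outer acceleration with linearized constraints follows [20].

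### 3.2. The abstract method

D-SMM runs for $T$ stages. Stage $k$ has duration $\eta_k=k\eta/T$ and consists of $\eta_k/h$ steps of length $h$. Put $A_k=\sum_{k'\le k}\eta_{k'}$, and write $\beta=h/\eta_k$ within stage $k$.

Each stage works in a random sketch of dimension $d$. Vectors with a stage superscript lie in $\mathbb R^n$, while $z,c,a_j,\zeta_i,X_i$ lie in $\mathbb R^d$. The notation $[\,\cdot\,]$ denotes an approximation on a fixed dyadic grid, with Euclidean error at most $1/d$.

The steps between consecutive synchronizations form an *epoch*. The set $\mathcal F$ contains the constraints reset during the current epoch. The vector $\zeta_i$ is agent $i$'s private share of $z$, and $X_i$ is its time integral. Finally, $\tilde u_j$ is an estimate of $u_j$. Define
$$
\theta_j\triangleq\begin{cases}w_j\Psi'(\tilde u_j-v_j),&j\in\mathcal F,\\ w_j\Psi'(u_j-v_j),&j\notin\mathcal F.\end{cases}
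$$

A *move* draws an index $J$ from the distribution $p$ fixed at the last synchronization, and sets $\chi=W\mathbf 1\{J\notin\mathcal F\}$. Independently, it draws $\sigma\in\mathbb R^d$. The pair $(i,l)$ is selected with probability $h|\zeta_{i,l}|/(\kappa\sqrt d)$, in which case
$$\sigma=\kappa\sqrt d\,\mathrm{sign}(\zeta_{i,l})\,\mathbf e_l .$$
With the remaining probability, $\sigma=0$. We call a nonzero $\sigma$ a *signal*. By construction,
$$
\mathbb E\sigma=h\sum_i\zeta_i,\qquad\Pr[\sigma\ne0]\le\frac h\kappa\sum_i\|\zeta_i\|. \tag{3.1}
$$
The move then performs the following updates simultaneously:
$$
\begin{aligned}
z^+&=z-\beta(z-c)-h\chi\Psi'(u_J-v_J)a_J-h\sum_{j\in\mathcal F}\theta_ja_j,\\
u_j^+&=u_j+h\big(b_j+\langle a_j,z\rangle\big),\\
\zeta_i^+&=(1-\beta)\zeta_i-8h\chi\langle a_J,X_i\rangle a_J-h\sum_{j\in\mathcal F\cap\mathcal J_i}\theta_ja_j,\\
X_i^+&=X_i+h\zeta_i,\\
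\tilde u_j^+&=\tilde u_j+h\Big(b_j+\Big\langle a_j,z-\sum_i\zeta_i\Big\rangle\Big)+\langle a_j,\sigma\rangle .
\end{aligned}\tag{3.2}
$$

**Algorithm 1 (D-SMM).** Initialize $x^0=z^0=c^0=0$ and $u_j=v_j=-\lceil\log_2(m+1)\rceil$. For $k=1,\dots,T$:

1. **Linearize.** Set $y^k=(A_{k-1}x^{k-1}+\eta_kc^{k-1})/A_k$ and $\ell_j(x)=g_j(y^k)+\langle\nabla g_j(y^k),x-y^k\rangle$.
2. **Sketch.** Draw a shared $d\times n$ matrix $S$ with independent uniform entries $\pm1/\sqrt d$. Set $a_j=[S\nabla g_j(y^k)]$, $b_j=[\ell_j(0)]$, $z=[Sz^{k-1}]$ and $c=[Sc^{k-1}]$.
3. Repeat $\eta_k/h$ times:
   - **Synchronize**, if this is the first step of the stage or the current epoch has had $B$ signals. Set $\mathcal F=\emptyset$, $\tilde u=u$, $\zeta_i=X_i=0$, $W=\sum_jw_j$ and $p_j=w_j/W$.
   - **Move** according to (3.2).
   - **Reset** each $j$ with $|\tilde u_j-v_j|\ge1$: move $v_j$ one unit toward $\tilde u_j$ and add $j$ to $\mathcal F$.
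4. **Lift.** Let $z^k$ be the rounded lift of the final $z$. Let $c^k$ be the rounded lift of the average of the values of $z$ before the moves of this stage.
5. Set $x^k=(A_{k-1}x^{k-1}+\eta_kc^k)/A_k$.

The output is $x^T$. To define the lift, unroll (3.2). Every iterate, and every average of iterates, has the form $\alpha[Sz^{k-1}]+(1-\alpha)c-\sum_j\lambda_ja_j$. Its *lift* is
$$\alpha z^{k-1}+(1-\alpha)c^{k-1}-\sum_j\lambda_j\nabla g_j(y^k).$$

### 3.3. Distributed implementation

During an epoch, no agent knows $z$ or $u$. Define
$$z^\circ\triangleq z-\sum_i\zeta_i,\qquad u_j^\circ\triangleq u_j-\sum_i\langle a_j,X_i\rangle.$$
Since $\Psi'$ is affine with slope 8, (3.2) gives
$$
\begin{aligned}
(z^\circ)^+&=z^\circ-\beta(z^\circ-c)-h\chi\Psi'(u_J^\circ-v_J)a_J,\\
(u_j^\circ)^+&=u_j^\circ+h\big(b_j+\langle a_j,z^\circ\rangle\big).
\end{aligned}\tag{3.3}
$$
Suppose that the sampled constraints are broadcast at the start of the epoch. By induction on the steps, an agent that hears the signals can compute $z^\circ$. It can also compute $u_j^\circ$, $\tilde u_j$, $v_j$ and membership in $\mathcal F$ for its own constraints and for the sampled ones. Hence it can update its own $\zeta_i$ and $X_i$. The signals are thus the only communication needed within an epoch. Lemma 5.1 counts the rounds.

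## 4. Preliminary Technical Results

Let $s_j=u_j-v_j$, $\xi_j=\tilde u_j-u_j$ and $x_*=Sx^*$. Define
$$
V_j\triangleq w_j\Big(\Psi(s_j)+\big(8\xi_js_j+\tfrac1{12}\big)\mathbf 1\{j\in\mathcal F\}\Big).
$$
Let $\mathcal R$ be the sum of the new weights over all resets so far. Let $\Gamma$ be the sum of $\beta\|z-c\|^2$ over all moves so far. If the current stage has had $l$ moves, made from $z_0,\dots,z_{l-1}$, put
$$G\triangleq(1-\beta l)\|c-x_*\|^2+\beta\sum_{l'<l}\|z_{l'}-x_*\|^2.$$
We use two potentials:
$$
\mathcal E\triangleq\tfrac12\|z-x_*\|^2+\tfrac12G+\tfrac12\Gamma+\sum_jV_j+\tfrac13\mathcal R,
$$
$$
Z\triangleq\sum_i\big(\|\zeta_i\|^2+X_i^\top QX_i\big)^{1/2},\qquad Q\triangleq8\sum_{j\notin\mathcal F}w_ja_ja_j^\top .
$$

Let $\delta=10^{-4}$ and $\bar Z=10^5A_T$, and let $\Lambda$ be a parameter. The sketch of stage $k$ is *good* if $\|a_j\|_\infty\le\Lambda/\sqrt d$ for all $j$, and the inner products among $\{\nabla g_j(y^k)\}_j,z^{k-1},c^{k-1},x^*$ differ by at most $10^3h$ from those among their sketches.

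For the analysis, we *stop* the process as soon as a sketch is not good, or one of the inequalities
$$
\mathcal E\le300,\qquad Z\le\bar Z,\qquad\max_j|\xi_j|\le\delta \tag{4.1}
$$
fails. These are checked after each step and after the first synchronization of each stage. In the case of a bad sketch, the potentials keep their previous values. All statements in this section concern operations begun before stopping, and assume the following.

**Condition 1.** We have $\eta\ge1$, $\eta_1/h\in\mathbb N$, $d\ge1/h$, $h\bar Z\le\kappa$ and $\kappa\Lambda+2h\bar Z\le\delta$. Moreover, $\eta^2h$ is below a sufficiently small absolute constant.

**Lemma 4.1.** *Throughout a step, $|s_j|\le1+5\delta$, $|\xi_j|\le2\delta$, $V_j\ge6w_j$ and $w_j\le\theta_j\le19w_j$. Before each move,*
$$\sum_jw_j\le50,\qquad\|a_j\|\le2,\qquad\|z\|,\|c\|\le27,\qquad|b_j|\le54.$$
*Passing from one stage to the next increases $\mathcal E$ by at most $C\eta^2h$. All of $x^k,y^k,z^k,c^k$ have norm at most $26$.*

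*Proof.* We argue by induction along the run. The bounds before a move follow from (4.1), $V_j\ge6w_j$, the good sketch and $\|y^k\|\le26$.

After the resets, $|\tilde u_j-v_j|<1$. A synchronization changes $\tilde u_j$ by at most $\delta$. A move changes $u_j$ by at most $108h\le\delta$, and it changes $\xi_j$ by
$$
\Delta\xi_j=\langle a_j,\sigma-\mathbb E\sigma\rangle,\qquad|\Delta\xi_j|\le\kappa\Lambda+2h\bar Z\le\delta. \tag{4.2}
$$
Thus, after the move, $|\xi_j|\le2\delta$, $|\tilde u_j-v_j|\le1+3\delta$ and $|s_j|\le1+5\delta$. In particular,
$$
0\le8\xi_js_j+\tfrac1{12}\le0.09. \tag{4.3}
$$
The bounds on $V_j$ and $\theta_j$ follow because $\Psi\ge6.75$ everywhere and $1\le\Psi'\le19$ on $[-1.01,1.01]$.

The coefficients of a lift therefore satisfy $\alpha\in[0,1]$ and $\|\lambda\|_1\le C\eta$. Since the sketch is good, lifting and rounding change squared distances by at most $C\eta^2h$. At the end of the stage, Jensen's inequality gives
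$$
\|z^k-x^*\|^2+\|c^k-x^*\|^2\le\|z-x_*\|^2+G+C\eta^2h\le601 .
$$
This proves the norm bounds, since $x^k$ and $y^{k+1}$ are convex combinations of $c^0,\dots,c^k$. A new good sketch changes the left side by at most $Ch$. The synchronization that follows does not increase any $V_j$, by (4.3). ∎

**Lemma 4.2 (One step).** *Conditionally on the past, a step satisfies*
$$\mathbb E[\Delta\mathcal E]\le C(h^2+\beta^2).$$

*Proof.* By (4.3), a synchronization does not increase $\mathcal E$.

Consider a reset with old weight $w_j$ and new weight $w_j^+$. Before an upward reset, $s_j\ge1-2\delta$, so $V_j\ge26.99w_j\ge13.49w_j^+$. Before a downward reset, $s_j\ge-1-5\delta$, so $V_j\ge6.99w_j\ge13.49w_j^+$. After either reset, $|s_j|\le5\delta$, so $V_j\le13.1w_j^+$. The decrease exceeds $w_j^+/3$. Hence resets do not increase $\mathcal E$.

It remains to consider the move. Weights outside $\mathcal F$ have not changed since the last synchronization, so
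$$\mathbb E[\chi\Psi'(u_J-v_J)a_J]=\sum_{j\notin\mathcal F}\theta_ja_j.$$
Also, $\frac12(\Delta G+\Delta\Gamma)=\beta\langle z-c,z-x_*\rangle$. Expanding the square, we get
$$
\mathbb E\,\Delta\big(\tfrac12\|z-x_*\|^2+\tfrac12G+\tfrac12\Gamma\big)\le-h\sum_j\theta_j\langle a_j,z-x_*\rangle+C(h^2+\beta^2).
$$
The definition of $V_j$ gives the identity
$$
\Delta V_j=\theta_j\Delta u_j+4w_j(\Delta u_j)^2+8w_j(s_j+\Delta u_j)\Delta\xi_j\mathbf 1\{j\in\mathcal F\}.
$$
The last term has mean zero by (4.2), since $\Delta u_j$ is determined by the past. Adding the two displays yields
$$
\mathbb E[\Delta\mathcal E]\le h\sum_j\theta_j\big(b_j+\langle a_j,x_*\rangle\big)+C(h^2+\beta^2).
$$
Finally, $b_j+\langle a_j,x_*\rangle\le\ell_j(x^*)+Ch\le Ch$, while $\theta_j\ge0$ and $\sum_j\theta_j\le C$. ∎

The variance of the signals does not appear in Lemma 4.2. This is why coarse signals suffice.

**Lemma 4.3.** *Let $\mu=\sum_{j\in\mathcal F}w_j$. Conditionally on the past, a move and the subsequent resets satisfy*
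$$\mathbb EZ^+\le\big(1+Ch(h+\beta)\big)Z+38h\mu .$$

*Proof.* Let $\hat Q=8\chi a_Ja_J^\top$. Then $\mathbb E\hat Q=Q$, $\mathbb E\hat Q^2\preceq CQ$ and $\|Q\|\le C$. Put $\zeta'=(1-\beta)\zeta_i-h\hat QX_i$. The cross terms of order $h$ cancel, leaving
$$
\begin{aligned}
\mathbb E\|\zeta'\|^2+(X_i^+)^\top QX_i^+
&=(1-\beta)^2\|\zeta_i\|^2+X_i^\top QX_i+2h\beta\,\zeta_i^\top QX_i\\
&\quad+h^2\big(X_i^\top\mathbb E[\hat Q^2]X_i+\zeta_i^\top Q\zeta_i\big)\\
&\le\big(1+Ch(h+\beta)\big)\big(\|\zeta_i\|^2+X_i^\top QX_i\big).
\end{aligned}
$$
Take square roots and apply Jensen's inequality. Then use the triangle inequality with $\|\zeta_i^+-\zeta'\|\le38h\sum_{j\in\mathcal F\cap\mathcal J_i}w_j$, and sum over $i$. Resets can only decrease $Q$ in the semidefinite order. ∎

## 5. Parameter Choices

Let $\nu=D$ if max-consensus is available, and $\nu=1$ otherwise. For a sufficiently large absolute constant $C_0$, set
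$$
\Lambda=\lceil C_0\log(2mnNT\nu)\rceil,\qquad\eta=\lceil T^{1/2}\nu^{1/4}\rceil,\qquad B=4\Lambda\nu,
$$
$$
\kappa=\frac{\delta}{4\Lambda^2\lceil\sqrt\nu\rceil},\qquad h=(\Lambda T\nu)^{-5}.
$$
Let $d$ be the least power of 4 with $d\ge\Lambda h^{-2}$. Since $A_T=\eta(T+1)/2$, we have
$$
h\big(T^2+T\eta^2+A_T^3/\kappa^2\big)\le C/\Lambda, \tag{5.1}
$$
with $C$ independent of $C_0$. Thus Condition 1 holds when $C_0$ is large.

**Lemma 5.1.** *Up to the stopping time, and outside an event of probability $1/100$, D-SMM can be executed with:*

- *$\mathcal O(D)$ rounds per synchronization and per stage;*
- *one max-consensus on $\mathcal O(\Lambda)$ bits per signal and per stage.*

*Each neighbor message is either an $n$-vector with $\mathcal O(\Lambda)$ bits per coordinate, or a string of $(\Lambda T\nu)^{\mathcal O(1)}$ bits.*

*Proof.* Build a breadth-first tree rooted at agent 1. Sums and broadcasts over it take $\mathcal O(D)$ rounds. In particular, agent 1 obtains $a_0$ and $b_0$ by summing sufficiently accurate roundings of the local terms.

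*Synchronization.* Summing the $\zeta_i$ and $X_i$ gives $z$ to all agents and $u_j$ to its owner. The agents then draw in advance one index $J$ for every remaining step of the stage. Each node sends its parent the total weight of its subtree and independent weighted samples from that subtree. The parent merges these with its own samples in proportion to the weights. The root broadcasts $W$ and the tuples $(J,a_J,b_J,u_J,v_J)$. A sample affects the process only from its own step onward, so drawing it early does not change the law of the process.

*Signals.* At each step, agent $i$ tosses one independent coin for each coordinate $l$, with success probability $h|\zeta_{i,l}|/(\kappa\sqrt d)$. Using Section 3.3, every agent computes ahead as though no signal occurred, until one of its own coins succeeds. It then bids the number of remaining steps, followed by the coordinate and the sign. The maximum identifies the earliest success, and all agents resume from that step. If nobody bids, the stage is finished.

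Independent coins with total success probability $q$ differ from mutually exclusive events with the same probabilities by at most $q^2$ in total variation. Here $q\le h\bar Z/\kappa$, and there are $A_T/h$ steps. By (5.1), this implementation can be coupled with Algorithm 1 except with probability $1/100$.

*Lifting.* At the end of the stage, the agents sum the numbers $\langle a_J,X_i\rangle$ for each step. This recovers the values $u_J$, so each owner knows its coefficients $\lambda_j$. The coefficients of $g_0$ are broadcast, and each lift is obtained as a rounded sum of $n$-vectors.

*Precision.* The partial sums of these vectors have norm at most $C\eta$, so $\mathcal O(\Lambda)$ bits per coordinate suffice. Computations in the sketch are exact and rational. Each update is affine in $(z,u,\tilde u,\zeta,X)$, with coefficients having a common denominator of polynomial bit length in $\Lambda T\nu$. The dimension $d$ and the number of steps are also polynomial in $\Lambda T\nu$. The bound on message length follows. ∎

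## 6. Convergence Guarantees for D-SMM and the Proof of Theorem 2.2

We use a standard form of Ville's inequality. Suppose that $U_l\ge0$ and $\mathbb E[U_{l+1}\mid\text{past}]\le(1+\alpha_l)U_l+\alpha_l'$, with deterministic $\alpha_l,\alpha_l'\ge0$. Then
$$
\Pr\Big[\sup_lU_l>t\Big]\le\frac1t\Big(\mathbb EU_0+\sum_l\alpha_l'\Big)\prod_l(1+\alpha_l). \tag{6.1}
$$

**Lemma 6.1.** *The process is stopped with probability at most $0.12$.*

*Proof.* There are four possible causes.

*Sketches.* For fixed $p,q$, the Johnson–Lindenstrauss bound for sign matrices [21] and polarization give
$$\Pr\big[|\langle Sp,Sq\rangle-\langle p,q\rangle|>h\|p\|\|q\|\big]\le4e^{-dh^2/12}\le4e^{-\Lambda/12}.$$
By Hoeffding's inequality, a coordinate of $S\nabla g_j(y^k)$ exceeds $\Lambda/(2\sqrt d)$ in absolute value with probability at most $2e^{-\Lambda^2/8}$. A union bound shows that a bad sketch occurs with probability at most $0.01$.

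*Energy.* Initially $\mathcal E\le14+Ch$. The increments allowed by Lemmas 4.1 and 4.2 sum to at most $Ch(T\eta^2+A_T+T^2)$. By (5.1) and (6.1), $\mathcal E$ exceeds 300 with probability at most $15/300$.

*Shares.* Synchronizations set $Z=0$, and $\mu\le50$. The product of the factors in Lemma 4.3 is at most $\exp(Ch(A_T+T))\le2$. Hence $Z$ exceeds $\bar Z$ with probability at most $3800A_T/\bar Z<0.05$.

*Tracking.* Fix an epoch, a constraint $j$ and $\lambda=\pm2\Lambda/\delta$. The variable $t=\lambda\langle a_j,\sigma\rangle$ satisfies $|t|\le\mathbf 1\{\sigma\ne0\}/(2\sqrt\nu)$. Since $e^{t-t^2}\le1+t$ for $|t|\le1/2$,
$$\mathbb E\exp\Big(t-\frac{\mathbf 1\{\sigma\neq0\}}{4\nu}\Big)\le e^{\mathbb Et}.$$
Let $q\le B$ count the signals so far in the epoch. By (4.2), $\exp(\lambda\xi_j-q/(4\nu))$ is a supermartingale starting at 1. Therefore $|\xi_j|$ exceeds $\delta$ during the epoch with probability at most $2e^{-\Lambda}$. There are $m+1$ constraints and at most $A_T/h$ epochs, so the total probability is at most $0.01$. ∎

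**Lemma 6.2.** *The expected number of signals before stopping is at most $CT\nu\Lambda^2$.*

*Proof.* Condition on the start of epoch $e$. Let $\iota_l$ indicate that its $l$-th move is executed, and let $Z_l,\mu_l$ be the values before that move. Let $\rho_e$ be the increase of $\mathcal R$ from the start of the epoch to the start of its last executed move.

Every constraint in $\mathcal F$ contributed its current weight to $\mathcal R$ during this epoch. Thus $\mu_l\le\rho_e$ whenever $\iota_l=1$. The epoch starts with $Z=0$ and has at most $\eta/h$ moves. Since $\iota_{l+1}\le\iota_l$, iterating Lemma 4.3 gives
$$
\mathbb E[\iota_lZ_l]\le76h\sum_{l'<l}\mathbb E[\iota_{l'}\mu_{l'}]\le76\eta\,\mathbb E\rho_e .
$$
By (3.1), the epoch has at most $76\eta^2\mathbb E\rho_e/\kappa$ signals in expectation. Finally, (4.1) gives $\sum_e\rho_e\le900$, and $\eta^2/\kappa\le CT\nu\Lambda^2$. ∎

**Theorem 6.3.** *If $\varphi\ge f^*$, then with probability at least $4/5$, D-SMM terminates in $\mathcal O(TD\Lambda^2)$ rounds with*
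$$
\max_{0\le j\le m}g_j(x^T)\le C\left(\frac{\log(2m)}{T^{3/2}\nu^{1/4}}+\frac L{T^2}\right).
$$

*Proof.* By Lemmas 5.1, 6.1 and 6.2 and Markov's inequality, with probability at least $4/5$ the coupling succeeds, the process is not stopped, and there are $\mathcal O(T\nu\Lambda^2)$ signals. There are then $\mathcal O(T\Lambda)$ synchronizations. A maximum costs one round with the channel and $D$ rounds by flooding without it. Both cases give the stated round count.

We have $x^k-y^k=\eta_k(c^k-c^{k-1})/A_k$ and $\eta_k^2/(2A_k)\le\eta_1$. Smoothness and convexity therefore give
$$
A_kg_j(x^k)\le A_{k-1}g_j(x^{k-1})+\eta_k\ell_j(c^k)+L\eta_1\|c^k-c^{k-1}\|^2 .
$$
Since the sketch is good, $\eta_k\ell_j(c^k)$ exceeds the change in $u_j$ over the stage by at most $C\eta^2h$. Similarly, by Jensen's inequality, $\|c^k-c^{k-1}\|^2$ exceeds the change in $\Gamma$ by at most $C\eta^2h$.

At termination, $\Gamma\le600$ and $u_j\le\log_250+2$. Summing over the stages and using (5.1), we obtain
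$$A_Tg_j(x^T)\le C\big(\log(2m)+L\eta/T\big).$$
Dividing by $A_T\ge\eta T/2$ completes the proof. ∎

*Proof of Theorem 2.2.* Choose
$$T=\Big\lceil C\Big(\sqrt{L/\epsilon}+(\log(2m)/\epsilon)^{2/3}\nu^{-1/6}\Big)\Big\rceil,$$
so that the bound in Theorem 6.3 is at most $\epsilon/4$. The assumptions on $n$ and $\omega$ ensure that the messages in Lemma 5.1 fit.

To test a level $\varphi$, run D-SMM independently $\Lambda$ times. Abandon any run that exceeds its communication budget or leaves $\mathcal X$. Broadcast each output and evaluate $\max_{j\geq0}g_j$ there to accuracy $\epsilon/8$, in $\mathcal O(D)$ rounds. Accept the level if some computed value is at most $3\epsilon/8$. An accepted point has violation at most $\epsilon/2$. A level $\varphi\ge f^*$ is rejected with probability at most $5^{-\Lambda}$.

Bisect on a grid in $[-1,1]$ that contains both endpoints and has spacing at most $\epsilon/4$. With probability at least $2/3$, this finds an accepted level $\varphi\le f^*+\epsilon/4$ after $\mathcal O(\log(1/\epsilon))$ tests. The corresponding point is an $\epsilon$-solution. The total cost is $\tilde{\mathcal O}(TD)$ rounds. ∎

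## 7. The Lower Bound and the Proof of Theorem 2.3

The hard instance is a chain, as in pointer chasing [22], in which each pointer is the sum of $P$ vectors held by different agents. The entropy power inequality shows that only a $1/P$ fraction of the information on the channel concerns that sum. Hypercontractivity shows that about $P$ units of information about the sum are needed to help the next layer. Crossing a layer through the channel therefore costs about $P^2$ bits.

The first step is in the spirit of Oohama's converse for the CEO problem [23] and of distributed data processing inequalities [24]. The simulation of a long network by a few epochs is related to [25]. Apart from the problem parameters, the notation of this section is independent of Sections 3–6.

We use three standard facts. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$.

- **Entropy power inequality** [26]. For independent random vectors $a_1,\dots,a_P$ with finite second moments and finite differential entropies, $\mathsf h(P^{-1/2}\sum_ia_i)\ge P^{-1}\sum_i\mathsf h(a_i)$.
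- **Hypercontractivity** [27]. Let $U_\rho F(s)=\mathbb E_{g\sim\gamma}F(\rho s+\sqrt{1-\rho^2}\,g)$. Then $\|U_\rho F\|_{L^q(\gamma)}\le\|F\|_{L^2(\gamma)}$ for $q=1+\rho^{-2}$.
- **Fano's inequality.** If an event has probability at most $e^{-P}$ under the product of the marginals of $(X,Y)$, then it has probability at most $(I(X;Y)+\log2)/P$ under their joint law.

### 7.1. The instances

Let $P=\lceil C_1\sqrt\Upsilon\rceil$ for a large absolute constant $C_1$. Let $T$ be the largest integer such that
$$
8\epsilon(T+1)^{3/2}\sqrt P<1. \tag{7.1}
$$
For small $c_0$, we have $T\ge20$ and $T=\Theta(\Upsilon^{-1/6}\epsilon^{-2/3})$.

The network consists of a center and $TP$ paths of length $D'=\lfloor D/2\rfloor$ attached to it. The leaves are *players* $(t,i)$, with layer $t\le T$ and index $i\le P$. Put $d=\lfloor n/(T+1)\rfloor$ and write $x=(x_0,\dots,x_T)$ with $x_t\in\mathbb R^d$, ignoring unused coordinates.

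Player $(t,i)$ holds a list of $M$ pairs $(b,a)\in\mathbb R^d\times\mathbb R^d$, with $M$ chosen in (7.3). Each pair defines the constraint
$$
\frac{\langle b,x_{t-1}\rangle-\langle a,x_t\rangle}{2\sqrt d}-\epsilon\le0 .
$$
The center holds $s_0\sim N(0,PI_d)$ and the constraint
$$
\lambda-\frac{\langle s_0,x_0\rangle}{2P\sqrt d}-\epsilon\le0,\qquad\lambda\triangleq\frac1{4\sqrt{(T+1)P}} .
$$

Generate *planted pairs* $(b_{t,i},a_{t,i})$ as follows. The $a_{t,i}$ are independent with law $\gamma$, and $s_t=\sum_ia_{t,i}$. The vectors $b_{t,1},\dots,b_{t,P}$ are fresh standard Gaussians conditioned to sum to $s_{t-1}$. Marginally, these $P$ vectors are independent with law $\gamma$.

A *null list* consists of $M$ independent draws from $\gamma\otimes\gamma$. To define the distribution $\mathbb P_t$, give all players independent null lists. Then, for each player in layers $1,\dots,t$, replace a uniformly random entry by its planted pair. The planted pairs of later layers remain defined but are not part of the input.

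**Lemma 7.1.** *If $d\ge C\epsilon^{-2}\log(TPM+1)$, an instance drawn from $\mathbb P_t$ satisfies Assumption 2 with probability at least $0.99$. Every $\epsilon$-solution satisfies $\langle s_t,x_t\rangle>0$.*

*Proof.* Take $x^*_{t'}=2\lambda s_{t'}/\sqrt d$ for all $t'$. Then $\mathbb E\|x^*\|^2=1/4$, and each constraint normal has expected squared norm at most $1/2$. The value of each constraint at $x^*$ is $-\epsilon$ plus an average of $d$ independent centered variables. These variables have subexponential norm at most $C\lambda\sqrt P\le C$. Bernstein's inequality and a union bound prove the first claim.

For the second claim, average the planted constraints within each of the layers $1,\dots,t$. Add these averages to the center's constraint. The sum telescopes and gives
$$\frac{\langle s_t,x_t\rangle}{2P\sqrt d}\ge\lambda-2\epsilon(T+1),$$
which is positive by (7.1). ∎

### 7.2. Transcripts

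Fix an algorithm using $K$ rounds, extended arbitrarily to invalid inputs. Divide its execution into $r=\lceil K/D'\rceil$ epochs of $D'$ rounds. We may assume $r+1\le T$, since otherwise the theorem follows.

Let $\Pi_0$ consist of $s_0$ and all random bits of the algorithm. For each round of epoch $e$, record the maximum bid and the first path on which it is attained, counting the center as path 0. Call this record $Y_e$; it is empty when there is no channel. The transcript $\Pi_e$ consists of $\Pi_{e-1}$, $Y_e$, and all messages sent by the leaves during epoch $e$. The center's output is a function of $\Pi_r$.

**Lemma 7.2.** *A player's messages in epoch $e$ are determined by its list and $(\Pi_{e-1},Y_e)$. Given $\Pi_0$, the inputs producing any value of $\Pi_e$, or of $(\Pi_{e-1},Y_e)$, form a product set over the players.*

*Proof.* A message sent by a leaf during the epoch cannot reach the center before the end of the epoch. Hence the center's actions during the epoch are determined by $\Pi_{e-1}$ and the channel outputs so far. All actions on a path are then determined by these data and the list at its leaf.

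Specifying the maximum and the first path attaining it imposes a separate condition on each path's highest bid. Specifying the leaf messages also imposes a separate condition on each list. Induction completes the proof. ∎

Write $\mathcal A_{t,i}(\Pi_e)$ for the set of lists satisfying player $(t,i)$'s conditions. This set is determined by $(\Pi_{e-1},Y_e)$ and that player's own messages.

Given $\Pi_0$, the logarithm of the number of transcripts is at most
$$H\triangleq TD\big(TPn\omega+\omega+\log(TP+1)\big).$$
Let $H_Y$ be the logarithm of the number of possible records $Y_e$. It is at most $D(\omega+\log(TP+1))$ with the channel and is zero without it. For large $C_1$, we therefore have
$$
P\ge100,\qquad H_Y+\log(PT)+1\le P^2/100. \tag{7.2}
$$
Set
$$
\alpha=\frac1{100PT},\qquad M=\left\lceil\frac{2TPH}{\alpha^4}\right\rceil. \tag{7.3}
$$
Then $m=TPM+1$ and $N=TPD'+1$ are polynomial in $n\omega D/\epsilon$. The assumption on $n$ implies the hypothesis of Lemma 7.1.

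### 7.3. Exposure times

Let $\mathcal A$ be a set of lists with null probability $q(\mathcal A)>0$. Let $R(b,a)$ be the probability that a null list, with a random entry replaced by $(b,a)$, belongs to $\mathcal A$, divided by $q(\mathcal A)$. By Bayes' rule, $R$ is the density, relative to $\gamma\otimes\gamma$, of a random entry of a null list conditioned on $\mathcal A$. Put
$$
\bar R(b)=\int R(b,a)\,d\gamma(a),\qquad d\mu_b(a)=\frac{R(b,a)}{\bar R(b)}\,d\gamma(a).
$$
Define the *exposed set*
$$
\mathcal T(\mathcal A)\triangleq\big\{b:\ \bar R(b)<1-\alpha\ \text{ or }\ \mathrm{KL}(\mu_b\|\gamma)>\alpha^2\big\}.
$$

**Lemma 7.3.** *We have $\gamma(\mathcal T(\mathcal A))\le2\log(1/q(\mathcal A))/(\alpha^2M)$.*

*Proof.* The conditioned list has relative entropy $\log(1/q(\mathcal A))$ with respect to the null list. By superadditivity and convexity, a random entry has at most $1/M$ of this relative entropy. With $\phi(u)=u\log u-u+1\ge0$, the chain rule gives
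$$
\int\Big(\phi(\bar R(b))+\bar R(b)\,\mathrm{KL}(\mu_b\|\gamma)\Big)d\gamma(b)\le\frac{\log(1/q(\mathcal A))}M .
$$
Since $\phi(u)\ge(1-u)^2/2$ on $[0,1]$, the integrand is at least $\alpha^2/2$ on $\mathcal T(\mathcal A)$. ∎

Let $\tau_t$ be the first $e\le r$ such that $b_{t,i}\in\mathcal T(\mathcal A_{t,i}(\Pi_e))$ for some $i$. If there is no such $e$, put $\tau_t=r+1$. Note that $\tau_t\ge1$. Given $\Pi_0$, each list has a law absolutely continuous with respect to the null law, so sets with $q(\mathcal A)=0$ almost surely do not occur.

Fix $1\le t<T$ and define
$$\mathcal U_e\triangleq\bigcup_{e'\le e}\ \bigcup_{i\le P}\mathcal T(\mathcal A_{t+1,i}(\Pi_{e'})).$$
Under $\mathbb P_t$, the lists of layer $t+1$ are null. Given $\Pi_0$, a transcript $\pi$ thus has probability at most $q(\mathcal A_{t+1,i}(\pi))$. The expectation of $\log(1/q(\mathcal A_{t+1,i}(\Pi_e)))$ is therefore at most the entropy of the transcript, and hence at most $H$. Lemma 7.3 and (7.3) give
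$$
\mathbb E_t\,\gamma(\mathcal U_r)\le\alpha^2. \tag{7.4}
$$

Let $\mathcal Z$ consist of $\Pi_0$, the vectors $b_{t,1},\dots,b_{t,P}$, and all lists outside layer $t$. Under $\mathbb P_t$ and given $\mathcal Z$, the pairs formed by player $(t,i)$'s list and $a_{t,i}$ are independent over $i$. Moreover, $\mathbf a=(a_{t,i})_i$ has law $\gamma^{\otimes P}$.

By Lemma 7.2, conditioning also on $\Pi_e$ leaves the $a_{t,i}$ independent, with the laws $\mu_{b_{t,i}}$ associated with $\mathcal A_{t,i}(\Pi_e)$. Hence
$$
\mathrm{KL}\big(\mathrm{law}(\mathbf a\mid\mathcal Z,\Pi_e)\,\big\|\,\gamma^{\otimes P}\big)\le P\alpha^2\qquad\text{on }\{\tau_t>e\}. \tag{7.5}
$$
By Pinsker's inequality, the corresponding total variation distance is at most $\alpha\sqrt P$.

**Lemma 7.4.** *For $0\le e\le r$:*

*(i) $\mathbb P_t[\tau_t\le r]\ge0.3$;*

*(ii) $\mathbb P_t[\tau_{t+1}\le e<\tau_t]\le2\alpha P$;*

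*(iii) $\mathbb P_{t+1}[\tau_{t+1}>e]\ge\mathbb P_t[\tau_{t+1}>e]-\alpha P$.*

*Proof.* (i) By Lemma 7.1 and correctness, the output satisfies $\langle s_t,x_t\rangle>0$ with probability at least $0.66$. On $\{\tau_t>r\}$, (7.5) and Gaussian symmetry bound the conditional probability of this event by $1/2+\alpha\sqrt P$. Thus $\mathbb P_t[\tau_t\le r]\ge0.32-2\alpha\sqrt P\geq0.3$.

(ii) Condition on $(\mathcal Z,\Pi_e)$ with $\tau_t>e$. If $\mathbf a$ had law $\gamma^{\otimes P}$, each $b_{t+1,i}$ would have law $\gamma$. By (7.5), one of these vectors lies in $\mathcal U_e$ with probability at most $\alpha\sqrt P+P\gamma(\mathcal U_e)$. Now apply (7.4).

(iii) The joint law of $\Pi_0$, the vectors $b_{t+1,i}$, and the lists outside layer $t+1$ is the same under both distributions. Given these variables, passing from $\mathbb P_t$ to $\mathbb P_{t+1}$ multiplies the probability of a value of $\Pi_e$ by $\prod_i\bar R_i(b_{t+1,i})$, where $\bar R_i$ is associated with $\mathcal A_{t+1,i}(\Pi_e)$. On $\{\tau_{t+1}>e\}$, this product is at least $(1-\alpha)^P\ge1-\alpha P$. ∎

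It remains to show that the channel rarely exposes two consecutive layers in the same epoch.

**Lemma 7.5.** *We have $\mathbb P_t[\tau_{t+1}\le\min\{\tau_t,r\}]\le0.05$.*

*Proof.* Work under $\mathbb P_t$, conditionally on $\mathcal Z$, and write $\tau=\tau_t$. Define a shortened transcript $\hat\Pi$ as follows. If $\tau\le r$, let
$$\hat\Pi=(\tau,\Pi_{\tau-1},Y_\tau,i^*),$$
where $i^*$ is the first player of layer $t$ exposed in epoch $\tau$. Otherwise let $\hat\Pi=(r+1,\Pi_r)$.

Given $(\Pi_{e-1},Y_e)$, whether a player becomes exposed in epoch $e$ depends only on its own list. Each value of $\hat\Pi$ is therefore a product event, so the $a_{t,i}$ are independent given $\hat\Pi$. Moreover, the lists of layer $t+1$ belong to $\mathcal Z$. By Lemma 7.2, $\hat\Pi$ thus determines $\mathcal U\triangleq\mathcal U_{\min\{\tau,r\}}$.

*Step 1: information about the summands.* Consider a value $\pi$ of $\Pi_e$ for which $\tau>e$. Let $q_\pi=\Pr[\tau=e+1\mid\pi]$, and let $H_2$ be the binary entropy. The chain rule and (7.5) give
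$$
q_\pi\,\mathrm{KL}\big(\mathrm{law}(\mathbf a\mid\pi,\tau=e+1)\,\big\|\,\gamma^{\otimes P}\big)\le P\alpha^2+H_2(q_\pi).
$$
Multiply by $\Pr[\Pi_e=\pi]$ and sum over $\pi$ and $e$. By concavity, the entropy terms sum to at most
$$\sum_{e=0}^r\Pr[\tau>e]\,H_2\big(\Pr[\tau=e+1\mid\tau>e]\big),$$
which is the entropy of $\tau$. Consequently,
$$I(\mathbf a;\tau,\Pi_{\tau-1})\le TP\alpha^2+\log T.$$
The remaining components of $\hat\Pi$ add at most $H_Y+\log P$. By (7.2), $I(\mathbf a;\hat\Pi)\le P^2/100$.

*Step 2: information about the sum.* Let $\hat s=s_t/\sqrt P$, which has law $\gamma$. Applying the entropy power inequality conditionally on $\hat\Pi$ gives
$$
I(\hat s;\hat\Pi)=\mathsf h(\gamma)-\mathsf h(\hat s\mid\hat\Pi)\le\frac1P\sum_iI(a_{t,i};\hat\Pi)\le\frac{I(\mathbf a;\hat\Pi)}P\le\frac P{100}.
$$
The second inequality uses the independence of the $a_{t,i}$ before conditioning on $\hat\Pi$.

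*Step 3: reaching the next layer.* Given $\hat s$ and $\hat\Pi$, each $b_{t+1,i}$ has law $N(\rho\hat s,(1-\rho^2)I_d)$ with $\rho=P^{-1/2}$. It therefore lies in $\mathcal U$ with probability $U_\rho\mathbf 1_{\mathcal U}(\hat s)$. Hypercontractivity and Markov's inequality give
$$
\gamma\Big\{s:U_\rho\mathbf 1_{\mathcal U}(s)>3\sqrt{\gamma(\mathcal U)}\Big\}\le3^{-(P+1)}\le e^{-P}.
$$
By Fano's inequality and Step 2, $\hat s$ lies in this set with probability at most $0.02$. Averaging over $\mathcal Z$ and using (7.4), some $b_{t+1,i}$ lies in $\mathcal U$ with probability at most $0.02+3P\alpha\le0.05$. ∎

*Proof of Theorem 2.3.* Lemma 7.4(i)–(ii) and Lemma 7.5 imply
$$
\begin{aligned}
\mathbb E_t\tau_{t+1}&\ge\sum_{e=0}^r\mathbb P_t[\tau_t>e,\ \tau_{t+1}>e]+\mathbb P_t[\tau_t\le r,\ \tau_{t+1}>\tau_t]\\
&\ge\mathbb E_t\tau_t-2\alpha PT+0.25 .
\end{aligned}
$$
Summing Lemma 7.4(iii) over $e$ gives $\mathbb E_{t+1}\tau_{t+1}\ge\mathbb E_t\tau_{t+1}-\alpha PT$. Since $\alpha PT=0.01$, we conclude that
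$$\mathbb E_{t+1}\tau_{t+1}\ge\mathbb E_t\tau_t+\tfrac15,\qquad1\le t<T.$$
All exposure times lie in $[1,r+1]$, so $r\ge(T-1)/5$. Therefore
$$K>D'(r-1)=\Omega(DT)=\Omega\big(D\,\Upsilon^{-1/6}\epsilon^{-2/3}\big).\qquad∎$$

## 8. Conclusion

For private affine inequalities in high dimension, one max-consensus per round reduces the worst-case round complexity by a factor of $D^{1/6}$, up to logarithms, and no algorithm can obtain a larger gain. The upper bound extends to smooth nonlinear problems, where it is optimal whenever the term $D^{5/6}\epsilon^{-2/3}$ dominates. We have not proved that the additional term $D\sqrt{L/\epsilon}$ is necessary in this model. D-SMM is a theoretical construction: its constants, local work and dimension requirement are large and have not been optimized. Whether the same rate is attainable with $n$-word messages in every dimension remains open.
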